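# Identification of Random Measures by the Fréchet Function in 2-Wasserstein Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The barycenter of a random probability measure $\nu$ on $\mathbb R^d$ minimizes the Fréchet function $\mu\mapsto\mathbb E\,W_2^2(\mu,\nu)$. For $d=1$, as in a Hilbert space, this function records only a mean and a variance. We prove that for $d\ge2$ it determines the whole law of a random absolutely continuous measure, apart from an explicit and unavoidable ambiguity caused by shifts and dilations. Nothing is assumed about the densities, their supports or the optimal maps. In particular, two populations of normalized measures are equal if they give the same barycenters whenever they are mixed with one further measure. We deduce non-asymptotic confidence sets for the law, and a two-sample and change point test that is consistent against every alternative.

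## 1. Introduction

Images, histograms and spatial intensities are often modelled as probability measures on $\mathbb R^d$. A collection of them is then a sample from a law $\mathbb P$ on the space $\mathcal P_2(\mathbb R^d)$ of measures with finite second moment, equipped with the distance $W_2$. The usual summary of such a population is its barycenter [1, 12], a minimizer of the *Fréchet function*
$$
F_{\mathbb P}(\mu)=\int W_2^2(\mu,\nu)\,\mathbb P(d\nu).
$$

Ebert, Spokoiny and Suvorikova [7] construct confidence sets for the barycenter. They also use the distance between two empirical barycenters to test
$$
H_0:\mathbb P=\mathbb Q\qquad\text{against}\qquad H_1:\mathbb P\ne\mathbb Q,
$$
and to detect change points in a stream of measures. Their theory covers location-scatter families with commuting covariances. Inference for non-commuting covariances is developed in [11], and Dubey and Müller [6] add the Fréchet variance to the comparison. These procedures target the minimizer and the minimal value of $F_{\mathbb P}$, so most alternatives in $H_1$ are not determined by what they estimate. How much of $\mathbb P$ does the whole function retain?

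In flat settings it retains nothing more. In a Hilbert space,
$$
\mathbb E\|x-Y\|^2=\|x-\mathbb EY\|^2+\operatorname{Var}Y .
$$
The same identity holds in $\mathcal P_2(\mathbb R)$, and within a commuting family. We show that the full space $\mathcal P_2(\mathbb R^d)$, $d\ge2$, behaves in the opposite way. For laws of absolutely continuous measures, normalized for location and scale,
$$
F_{\mathbb P}=F_{\mathbb Q}\quad\Longrightarrow\quad\mathbb P=\mathbb Q .
$$
Without normalization, we describe exactly which laws share a Fréchet function.

Earlier results on recovering a law from distances do not reach this case.

- In a Hilbert space, the potential $\mathbb E\|x-Y\|^p$ determines the law when $p>0$ is not an even integer [8]. Lyons [13] treats $p=1$ in spaces of strong negative type. Our exponent is the first excluded one.
- The entire distribution of the distance to each point determines the law if a power of the metric has strong negative type [5], or under a directional limitedness condition [20]; see also [19]. We use only its second moment. Moreover, no power of $W_2$ on $\mathcal P_2(\mathbb R^3)$ has negative type [2].
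- Kloeckner [10] studies the flat subsets of Wasserstein space, and [3] points out that barycenters are not associative for $d\ge2$.
- For measures with two equal atoms, the analogue of our theorem is Aleksandrov's uniqueness theorem for the cosine transform [17]. This is the closest earlier result we know.

Section 2 introduces the invariants of the problem. Section 3 states the main theorem and constructs confidence sets. Section 4 treats change point detection. Conditions and proofs are in the appendices.

## 2. Monge–Kantorovich distance and the shape of a measure

For measures $\mu,\nu$ of equal finite mass and with finite second moments, put
$$
\|\nu\|^2=\int|y|^2\,d\nu,\qquad [\mu,\nu]=\max_\pi\int\langle x,y\rangle\,d\pi(x,y),
$$
where $\pi$ runs over the couplings of $\mu$ and $\nu$. Then
$$
W_2^2(\mu,\nu)=\|\mu\|^2+\|\nu\|^2-2[\mu,\nu].\tag{2.1}
$$

A *homothety* is a map $y\mapsto cy+y_0$ with $c>0$. Let $Y\sim\nu$, where $\nu$ is not a point mass. The *mean*, *scale* and *shape* of $\nu$ are
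$$
e(\nu)=\mathbb EY,\qquad \sigma(\nu)=\big(\mathbb E|Y-e(\nu)|^2\big)^{1/2},\qquad \bar\nu=\text{law of }\frac{Y-e(\nu)}{\sigma(\nu)} .
$$
For a measure of another total mass, we first divide by that mass. Two probability measures have the same shape exactly when they are homothetic. Rotations are not factored out.

Since
$$
[\mu,\nu]=\langle e(\mu),e(\nu)\rangle+\sigma(\nu)\,[\mu,\bar\nu],\tag{2.2}
$$
each shape enters the Fréchet function with a weight equal to its scale. We therefore define the *shape measure* of $\mathbb P$ by
$$
\Gamma_{\mathbb P}(A)=\mathbb E_{\mathbb P}\big[\sigma(\nu)\,\mathbf 1\{\bar\nu\in A\}\big].
$$
By (2.1) and (2.2), $F_{\mathbb P}$ is determined up to an additive constant by $\mathbb E_{\mathbb P}\,e(\nu)$ and $\Gamma_{\mathbb P}$.

## 3. Identification by the Fréchet function

The main result says that no further information is lost.

**Theorem 3.1.** *Let $d\ge2$. Let $\mathbb P,\mathbb Q$ be Borel laws on $\mathcal P_2(\mathbb R^d)$ under which $\nu$ is almost surely absolutely continuous and $\mathbb E\|\nu\|^2<\infty$. The following are equivalent.*

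1. *$F_{\mathbb P}-F_{\mathbb Q}$ is constant on $\mathcal P_2(\mathbb R^d)$.*
2. *For all $\mu\in\mathcal P_2(\mathbb R^d)$ and $t\in(0,1)$, the laws $(1-t)\delta_\mu+t\mathbb P$ and $(1-t)\delta_\mu+t\mathbb Q$ have a common barycenter.*
3. *$\mathbb E_{\mathbb P}\,e(\nu)=\mathbb E_{\mathbb Q}\,e(\nu)$ and $\Gamma_{\mathbb P}=\Gamma_{\mathbb Q}$.*

In Euclidean space, a subpopulation can be replaced by its mean without changing any average it enters. Theorem 3.1 shows that in Wasserstein space the only such replacements are those provided by shifts and dilations.

Call a Borel set $\mathcal K$ of absolutely continuous measures in $\mathcal P_2(\mathbb R^d)$ *reduced* if no two of its elements are homothetic. One example is the set $\mathcal S$ of all such measures with $e(\nu)=0$ and $\sigma(\nu)=1$. Another is the set of those whose support equals a given compact set.

**Corollary 3.2.** *Let $d\ge2$ and let $\mathcal K$ be reduced.*

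*(a) Two laws on $\mathcal K$ whose Fréchet functions are finite and differ by a constant are equal.*

*(b) If $\mathcal K$ is compact, every continuous function on $\mathcal K$ is a uniform limit of functions of the form $\nu\mapsto c_0+\sum_{i=1}^kc_iW_2^2(\mu_i,\nu)$.*

**Remark 1 (The hypotheses).** If $\nu$ is carried by a fixed line, then $[\mu,\nu]$ is linear in the quantile function of $\nu$. So the theorem fails for $d=1$, and absolute continuity cannot simply be dropped in any dimension. We do not know whether it suffices to exclude measures carried by lines. The theorem is a uniqueness statement, and we give no explicit modulus of continuity for the inverse map.

### 3.1. Confidence sets in the case of normalized measures

From now on $d\ge2$. Fix finitely supported measures $\mu_1,\mu_2,\dots$ that are dense among the measures of mean $0$ and scale $1$. Fix weights $\pi_j>0$ with sum $1$. For laws on $\mathcal S$, put
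$$
D(\mathbb P,\mathbb Q)^2=\sum_j\pi_j\big(F_{\mathbb P}(\mu_j)-F_{\mathbb Q}(\mu_j)\big)^2 .
$$
Let $\mathbb P_n$ be the empirical law of an iid sample of size $n$ from a law $\mathbb P$ on a Borel set $\mathcal K\subset\mathcal S$. Define
$$
\mathcal C_n(\alpha)=\Big\{\mathbb Q\text{ on }\mathcal K:\ \sqrt n\,D(\mathbb P_n,\mathbb Q)\le1+\sqrt{2\log(1/\alpha)}\Big\}.
$$

**Theorem 3.3.** *$D$ is a metric on the laws on $\mathcal S$. For every $n$, the set $\mathcal C_n(\alpha)$ contains $\mathbb P$ with probability at least $1-\alpha$. If $\mathcal K$ is compact, the Prokhorov diameter of $\mathcal C_n(\alpha)$ tends to zero, uniformly in the data.*

For example, a common bound on the densities and on the third moments defines a compact subset of $\mathcal S$.

## 4. Application to change point detection

Let $\nu_1,\dots,\nu_M\in\mathcal S$ be independent, and fix a window width $h\le M/2$. For $h<t\le M-h+1$, let $\mathbb P_{l}(t)$ and $\mathbb P_{r}(t)$ be the empirical laws of $\nu_{t-h},\dots,\nu_{t-1}$ and of $\nu_t,\dots,\nu_{t+h-1}$. We use the running window of [7], but compare the two empirical Fréchet functions in place of their minimizers:
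$$
T_h(t)=\sqrt h\,D\big(\mathbb P_l(t),\mathbb P_r(t)\big),\qquad T=\max_tT_h(t).
$$
The case $M=2h$ is the two-sample problem.

### 4.1. Resampling procedure

1. Compute the numbers $W_2^2(\mu_j,\nu_i)$, the statistic $T$, and a maximizer $\hat t$ of $T_h$.
2. Let $T^\flat$ be the value of $T$ after a uniformly random permutation of the sample. Write $\mathbb P^\flat$ for probability given the data.
3. Reject homogeneity if $T>\mathfrak z^\flat(\alpha)$, where $\mathfrak z^\flat(\alpha)=\inf\{\mathfrak z:\mathbb P^\flat(T^\flat>\mathfrak z)\le\alpha\}$.

No barycenter is computed, and resampling requires no new transport problem.

**Theorem 4.1.** *Put $\mathtt x=\log(M/\alpha)$.*

*(a) If the sample is iid, the test rejects with probability at most $\alpha$.*

*(b) Let $\nu_i\sim\mathbb P$ for $i<t^*$ and $\nu_i\sim\mathbb Q$ for $i\ge t^*$, where $h<t^*\le M-h+1$ and $\mathbb P\ne\mathbb Q$. Then $D=D(\mathbb P,\mathbb Q)>0$. If $\sqrt h\,D\ge4+5\sqrt{\mathtt x}$, then with probability at least $1-\alpha$ the test rejects and*
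$$
|\hat t-t^*|\le(3+4\sqrt{\mathtt x})\,\sqrt h/D .
$$

The calibration and the concentration bounds are standard, and kernel methods provide other omnibus tests. The new point is that $D>0$: the barycenter criterion itself detects every alternative.

**Remark 2.** Arbitrary measures on $[0,1]^d$, including singular ones, can be brought into this setting. Replace $\nu$ by the shape of $\frac12\nu*U+\frac12U'$, where $U$ and $U'$ are uniform on $[0,1]^d$ and $[0,2]^d$. This map is injective.

## Appendix A. Proof of Theorem 3.1

### A.1. Conditions and conventions

The laws $\mathbb P,\mathbb Q$ are as in Theorem 3.1. For an integrable function $X$ of $\nu$, write
$$
\Delta X=\mathbb E_{\mathbb P}X-\mathbb E_{\mathbb Q}X .
$$
"Almost surely" (a.s.) refers to both laws. "Almost every" (a.e.) refers to Lebesgue measure, which is denoted by $|\cdot|$. We always use the following version of the density:
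$$
f_\nu(y)=\limsup_{n\to\infty}\frac{\nu(\mathrm{Ball}(y,1/n))}{|\mathrm{Ball}(y,1/n)|}.
$$
It is jointly Borel in $(\nu,y)$. The exceptional sets below are Borel or analytic, so Fubini's theorem applies to them.

We use the a.e. differentiability of convex and of monotone functions, and Lebesgue's differentiation theorem for scalar and $L^1$-valued functions. We also use the following consequence of Lusin's separation theorem [9].

**(B)** On a standard Borel space, a Borel function that is constant on the fibres of a countable family of Borel functions is measurable for the $\sigma$-algebra they generate.

### A.2. The elementary implications

The implication $3\Rightarrow1$ was noted in Section 2. The implication $1\Rightarrow2$ holds because every law with a finite Fréchet function has a barycenter [12]. By (2.1) and $[\delta_0,\nu]=0$, statement 1 is equivalent to
$$
\Delta[\mu,\nu]=0\quad\text{for all }\mu.\tag{A.1}
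$$

Assume statement 2, and let $\mu_t$ be a common barycenter. Its optimality under the dilations $x\mapsto cx$ gives
$$
\|\mu_t\|^2=(1-t)[\mu_t,\mu]+t\,\mathbb E_{\mathbb P}[\mu_t,\nu],
$$
and likewise for $\mathbb Q$. Hence $\Delta[\mu_t,\nu]=0$. We also have
$$
(1-t)W_2^2(\mu_t,\mu)\le tF_{\mathbb P}(\mu),\qquad \big|[\mu_t,\nu]-[\mu,\nu]\big|\le W_2(\mu_t,\mu)\,\|\nu\| .
$$
Letting $t\to0$ gives (A.1).

It remains to derive statement 3 from (A.1). Taking $\mu=\delta_x$ gives $\Delta e(\nu)=0$. So we must prove that
$$
\Delta\Phi(\nu)=0,\qquad\text{where }\Phi(\nu)=\sigma(\nu)\,g(\bar\nu),\tag{A.2}
$$
for every bounded $W_2$-continuous function $g$. Note that $\Phi$ is continuous in total variation on the nonzero submeasures of a fixed $\nu$.

### A.3. Idea of the proof

Degenerate measures $\mu$ cut $\nu$ by half-spaces with prescribed normals and masses. After $d-1$ cuts, a wedge remains, and its ridge is a line. We can observe the mean length of the part of the support on this line that survives further cuts.

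If the further cuts become steeper, the cone beyond a surviving point of the ridge is untouched by the earlier cuts. Successive pairs of cuts can therefore probe different sections of $\nu$ without disturbing each other. This turns a linear statistic into products, and the products generate a $\sigma$-algebra.

| Step | Quantity annihilated by $\Delta$ |
|---|---|
| 1 | first moment and support function of a cell |
| 2 | length of the surviving support on the ridge |
| 3 | the same length, weighted by products of section statistics |
| 4 | scale times any function of the shape of a wedge with charged ridge |
| 5 | $\Phi(\nu)$ |

The cells are population versions of Tukey's blocks [18]. Obtaining them from degenerate transport problems is in the spirit of [4]. Reading a joint law from expected maxima is familiar from the theory of zonoids [15]. Lemma 2 is a variant of a classical fact about contingents [16].

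### A.4. Step 1: Cuts

A *cut* $(u,m)$, with $u\ne0$ and $m>0$, acts on an absolutely continuous measure of mass greater than $m$. It restricts the measure to $\{\langle u,y\rangle>t\}$. The *offset* $t$ is the least number for which this half-space has mass $m$.

A *scheme* is a deterministic list of cuts $(u_i,m_i)$ with $1>m_1>\dots>m_N>0$. Applying them in turn to $\nu$ gives $\nu|_C$, where the *cell* $C$ is a random open polyhedron. Cuts commute with homotheties. For fixed $\nu$ they have two further properties.

**(C1)** *The measure $\nu|_C$ depends continuously on the scheme, in total variation.* Argue by induction on $N$. Along a convergent sequence of schemes the last offsets are bounded. Each limit point gives a half-space of the correct mass, and the indicators of the half-spaces converge a.e.

**(C2)** *For fixed normals, the image of Lebesgue measure under $(m_i)\mapsto(t_i)$ is absolutely continuous.* Indeed, given the earlier cuts, $m_i\mapsto t_i$ sends Lebesgue measure to a linear projection of the current measure.

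**Lemma 1.** *For every scheme, $\Delta\int_Cy\,d\nu=0$.*

*Proof.* We show by induction that $\Delta[\mu,\nu|_C]=0$ for every finitely supported $\mu$ of mass $m_N$. The choice $\mu=m_N\delta_x$ then gives the lemma. The induction starts from (A.1).

Let $\nu'$ be the current measure, of mass $m'$, and let $(u,m)$ be the next cut. For $\mu$ of mass $m$, put
$$
\mu^\varepsilon=(x\mapsto u+\varepsilon x)_\#\mu+(m'-m)\delta_0 .
$$
Then
$$
[\mu^\varepsilon,\nu']=\max\Big\{\int\langle u,y\rangle\,d\lambda+\varepsilon[\mu,\lambda]:\ 0\le\lambda\le\nu',\ \lambda(\mathbb R^d)=m\Big\}.
$$
The feasible set is weakly compact, and both terms are continuous on it. For $\varepsilon=0$ the unique maximizer $\lambda_0$ is the result of the cut. Hence maximizers $\lambda_\varepsilon$ converge to $\lambda_0$ as $\varepsilon\downarrow0$.

The quotient $([\mu^\varepsilon,\nu']-[\mu^0,\nu'])/\varepsilon$ lies between $[\mu,\lambda_0]$ and $[\mu,\lambda_\varepsilon]$, and is bounded by a constant times $\|\nu\|$. Dominated convergence gives $\Delta[\mu,\lambda_0]=0$. ∎

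*Reduction to compact support.* Make $2d$ cuts along the positive and negative coordinate directions, each removing mass $\delta<1/(2d+1)$. By Markov's inequality the offsets are at most $\|\nu\|/\delta$ in absolute value. The remaining measure, rescaled to mass one, still satisfies the conclusion of Lemma 1. If (A.2) holds for it, then (A.2) holds for $\nu$, by letting $\delta\to0$.

From now on we use only the conclusion of Lemma 1. We assume that $B=\operatorname{supp}\nu$ lies in $\mathrm{Ball}(0,R)$, where $R=R(\nu)$ is integrable.

Let $A=\operatorname{supp}\nu|_C=\overline{B\cap C}$, and let $h_A(u)=\max_{y\in A}\langle u,y\rangle$. Append a cut $(u,m)$ in Lemma 1, divide by $m$, and let $m\to0$. This gives $\Delta h_A(u)=0$. Let $A(u)$ be the set of maximizers. Adding the one-sided derivatives of $h_A$ at $u$ in the directions $v$ and $-v$, we obtain
$$
\Delta\Big(\max_{A(u)}\langle v,\cdot\rangle-\min_{A(u)}\langle v,\cdot\rangle\Big)=0\qquad\text{for all }u,v.\tag{A.3}
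$$
All these limits are dominated by multiples of $R$.

### A.5. Step 2: Length on a ridge

For $1\le j\le d-1$, a *$j$-wedge* $V$ is the cell of $j$ cuts with linearly independent normals $a_1,\dots,a_j$. Its *ridge* is
$$
L=\{y:\langle a_i,y\rangle=t_i\text{ for all }i\le j\}.
$$
"For a.e. wedge" means for a.e. choice of the normals and masses. Property (C2) and Fubini's theorem give the following.

**(C3)** *Let $N\subset\mathbb R^d$ be a null set that depends measurably on $\nu$ and the normals. For a.e. $j$-wedge, $\mathcal H^{d-j}(N\cap L)=0$ a.s.*

In Steps 2 to 4 we take $j=d-1$. Let $v$ be a unit vector orthogonal to the normals, chosen as a Borel function of them. We use the coordinates
$$
s=\langle v,y\rangle,\qquad z_i=\langle a_i,y\rangle-t_i .
$$
Their linear part is deterministic, and $V=\mathbb R\times(0,\infty)^{d-1}$. Write $\mathbf 1=(1,\dots,1)$ and $|z|_1=\sum_iz_i$. Inequalities between vectors are coordinatewise. Put
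$$
E=\{s:(s,0)\in B\},\qquad S(t,b)=\{(s,z)\in V:\ s>t+\langle b,z\rangle\}.
$$

A *forward cut* of *slope* $b$ is a further cut with normal $v-\sum_ib_ia_i$, or a positive multiple of it. It keeps a set $S(t,b)$, and we call $t$ its *foot*. A *forward cell* $C$ is obtained from $V$ by finitely many forward cuts. Let $t_C$ be the largest of their feet, with $t_V=-\infty$. The surviving part of $E$ is
$$
E_C=E\cap(t_C,\infty).
$$

**Lemma 2.** *For a.e. wedge, the following holds a.s. For every $s\in E$ there is $\theta\ge0$ such that $S(s,-\theta\mathbf 1)$ has positive $\nu$-mass in every neighbourhood of $(s,0)$. In particular, $E\times\{0\}\subset\operatorname{supp}\nu|_V$.*

*Proof.* Fix $\nu$ and the normals, and use the coordinates with all $t_i=0$. Consider the open cones $K_\theta=\{z>0,\ s>-\theta|z|_1\}$. Let $N$ be the Borel set of $y\in B$ such that
$$
y\notin\overline{B\cap(y+K_\theta)}\qquad\text{for all }\theta=0,1,2,\dots
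$$
By (C2), it suffices to show that the projection of $N$ to $z$-space is null. By Fubini's theorem, it suffices to check this on each line $z=z_0+x\mathbf 1$.

Use coordinates $(s,x)$ in the plane over this line. The condition with $\theta=0$ splits the part of $N$ in this plane into countably many pieces of small diameter, on each of which $x<x'$ implies $s'\le s$. In one piece, choose a point $(\gamma(x),x)$ over each $x$ in its projection. Extend $\gamma$ to a monotone function on $\mathbb R$.

Suppose that $x_n\downarrow x$ within the projection and that $\gamma$ is continuous at $x$. The definition of $N$ forces $(\gamma(x_n)-\gamma(x))/(x_n-x)\to-\infty$. So every point of the projection is either isolated from the right or a point of non-differentiability of $\gamma$. These points form a null set. ∎

**Lemma 3.** *For a.e. wedge, $\Delta|E_C|=0$ for every scheme of forward cuts.*

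*Proof.* We first obtain diameters, then remove the gaps of $E$, and finally pass to all schemes.

*Diameters.* Fix a finite list of rational normals for further cuts, not necessarily forward ones. Let $A$ be the support of the resulting measure. We claim that, for a.e. wedge and a.e. further masses,
$$
\Delta\operatorname{diam}(A\cap L)=0,\qquad\text{where }\operatorname{diam}\emptyset=0.\tag{A.4}
$$

Fix $B$, and for the moment treat all offsets as free parameters. Let $A^{(i)}$ be defined like $A=\overline{B\cap C}$, but with the constraint $z_i>0$ omitted. It does not depend on $a_i$. For $\lambda\in(0,\infty)^{d-1}$, put $u=-\sum_i\lambda_ia_i$. Whenever $A\ne\emptyset$, the following two properties hold for a.e. choice of wedge normals, offsets and $\lambda$.

- The convex function $\lambda'\mapsto h_A(-\sum_i\lambda'_ia_i)$ is differentiable at $\lambda$. To see this, vary $\lambda$ alone.
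- For each $i$, and each union $U$ of two closed rational balls that meets $A^{(i)}$, the function $h_{A^{(i)}\cap U}$ is differentiable at $u$. To see this, vary $a_i$ alone.

If $A$ meets $L$, then $A(u)=A\cap L$. Suppose that it does not. By the first property, all points of $A(u)$ have the same $z$, and $z_i>0$ for some $i$. If there were two such points, we could cover them by a set $U\subset\{z_i>0\}$ as above. Since $A^{(i)}\cap U=A\cap U$, this contradicts the second property. So $A(u)$ is a single point.

In both cases the width in (A.3) equals $\operatorname{diam}(A\cap L)$. Property (C2) and Fubini's theorem now give (A.4). We fix a wedge for which Lemma 2 holds, and for which (A.4) holds for all rational lists and a.e. further masses.

*Gaps.* A *gap* is a bounded component of $\mathbb R\setminus E$. Let $C$ be a forward cell with rational normals. For a.e. choice of its masses, (C2) shows that a.s. $t_C$ is not an endpoint of a gap.

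Choose a slope $b\le-\theta\mathbf 1$ that has a rational normal, and masses $\nu(C)>m^1>\dots>m^n>0$. The corresponding parallel cuts have feet $t^1<\dots<t^n$. They divide $\nu|_C$ into $n+1$ slabs, with supports $A_0,\dots,A_n$. Each slab results from at most two further cuts. So, for a.e. choice of all the masses, (A.4) gives
$$
\Delta\Sigma=0,\qquad \Sigma=\sum_{k=0}^n\operatorname{diam}(A_k\cap L)\le2R .
$$
Put $t^0=-\infty$ and $t^{n+1}=\infty$, and identify $L$ with $\mathbb R$. Lemma 2 gives
$$
E_C\cap(t^k,t^{k+1})\ \subset\ A_k\cap L\ \subset\ E\cap[t_C,\infty)\cap[t^k,t^{k+1}].
$$
Thus $\Sigma-|E_C|$ is nonnegative. It is at most the total length of the gaps $(s,s')$ that have $s>t_C$ and contain no $t^k$.

Fix a gap with $s>t_C$. For $\theta$ large, Lemma 2 shows that $C\cap S(s,b)\setminus S(s',b)$ has positive mass. The gap then contains a foot as soon as every slab has smaller mass than this. Let the largest slab mass tend to zero, and then let $\theta\to\infty$. Dominated convergence, over the gaps and over $\nu$, gives $\Delta|E_C|=0$.

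*All schemes.* The identity now holds for a dense set of forward schemes. It suffices to show that $|E_C|$ is continuous in the scheme. Let schemes converge, with cells $C_n$ and limiting cell $C$. Pass to a subsequence along which $t_{C_n}\to t_\infty\in[-\infty,\infty]$.

Suppose that some $s\in E$ lies strictly between $t_C$ and $t_\infty$. The slopes are bounded, so there is a neighbourhood $U$ of $(s,0)$ such that, for large $n$, the set $U\cap V$ lies in one of $C,C_n$ and misses the other. By Lemma 2, $\nu(U\cap V)>0$, which contradicts (C1). Hence $|E_{C_n}|\to|E_C|$. ∎

### A.6. Step 3: Products of section statistics

Fix a wedge for which Lemmas 2 and 3 hold. Let $f$ be the density of $\nu$ in the coordinates $(s,z)$, a deterministic multiple of $f_\nu$. For $s,\theta\in\mathbb R$, define the section through $(s,0)$ and its mass by
$$
\rho_{s,\theta}(z)=f(s+\theta|z|_1,z)\quad(z>0),\qquad w_{s,\theta}=\int\rho_{s,\theta}(z)\,dz .
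$$
If $0<w_{s,\theta}<\infty$, let $\bar\rho_{s,\theta}$ be the law of $w_{s,\theta}Z$, where $Z$ has density $\rho_{s,\theta}/w_{s,\theta}$. Otherwise let $\bar\rho_{s,\theta}=\delta_0$.

For $\xi\in(0,1)^{d-1}$ and $\eta>0$, let $X_{s,\theta}(\xi,\eta)$ be the unique solution $x>0$ of
$$
\int(x-\langle\xi,\zeta\rangle)_+\,\bar\rho_{s,\theta}(d\zeta)=\eta.\tag{A.5}
$$
A *section statistic* on a compact interval $I$ is a function of the form
$$
\tau(s)=\int_IX_{s,\theta}(\xi,\eta)\,d\theta .
$$

The next lemma realizes these statistics by cuts. Let $C$ be a forward cell all of whose slopes are at most $(\min I)\mathbf 1$. For $\theta\in I$ and $\varepsilon>0$, make two more forward cuts:

- the first has slope $\theta\mathbf 1$ and keeps mass $m$, giving a cell $C'$;
- the second has slope $\theta\mathbf 1-\varepsilon\xi$ and keeps mass $m-\varepsilon\eta$, giving a cell $C''$.

Put
$$
Y_{\varepsilon,\theta}(s)=\frac1\varepsilon\,\Big|\big\{m\in(\varepsilon\eta,\nu(C)):\ s\in E_{C'}\setminus E_{C''}\big\}\Big| .
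$$

**Lemma 4.** *We have $0\le\int_IY_{\varepsilon,\theta}(s)\,d\theta\le\eta|I|+1$. Almost surely, for a.e. $s\in E_C$, this integral tends to $\tau(s)$ as $\varepsilon\to0$. In particular, the limit does not depend on $C$.*

*Proof.* Shift the first coordinate so that the point $s\in E_C$ becomes $0$. Write
$$
\nu_C=\nu|_C,\qquad S_t=S(t,\theta\mathbf 1),\qquad S'=S(0,\theta\mathbf 1-\varepsilon\xi)\supset S_0 .
$$
Let $t$ be the first foot, so that $m=\nu_C(S_t)$. The point survives the first cut exactly when $t<0$. The second cut removes mass $\varepsilon\eta$, while a parallel cut with foot $0$ would remove $\nu_C(S_t\setminus S')$. Therefore
$$
t<0,\ \ \nu_C(S_t\setminus S')<\varepsilon\eta
\quad\Longrightarrow\quad 0\in E_{C'}\setminus E_{C''}
\quad\Longrightarrow\quad t<0,\ \ \nu_C(S_t\setminus S')\le\varepsilon\eta.\tag{A.6}
$$

*The bound.* The last condition in (A.6) implies $\nu_C(S_0)\le m\le\nu_C(S')+\varepsilon\eta$. Put $H(\theta)=\nu_C(S(0,\theta\mathbf 1))$. Then
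$$
Y_{\varepsilon,\theta}\le\eta+\frac{\nu_C(S'\setminus S_0)}\varepsilon\le\eta+\frac{H(\theta-\varepsilon)-H(\theta)}\varepsilon.\tag{A.7}
$$
The function $H$ is nonincreasing with values in $[0,1]$, which gives the stated bound. It is also absolutely continuous, because $\nu$ is. So the right side of (A.7) converges in $L^1(I)$, and the functions $\theta\mapsto Y_{\varepsilon,\theta}$ are uniformly integrable. It now suffices to prove $Y_{\varepsilon,\theta}\to X_{s,\theta}(\xi,\eta)$ for a.e. $(s,\theta)$.

*The limit.* By Fubini's theorem we may assume that $0$ is a Lebesgue point of the $L^1$-valued function $t\mapsto\rho_{t,\theta}$. We may also assume that $E_C$ has points on both sides of $0$. By Lemma 2 we then have $0<\nu_C(S_0)<\nu(C)$. So the restriction on the range of $m$ has no effect within distance $O(\varepsilon)$ of $\nu_C(S_0)$.

Write $\rho=\rho_{0,\theta}$ and $w=w_{0,\theta}$. The assumption on the slopes gives $S_t\subset C$ for all $t\ge t_C$, and $t_C<0$. Hence, for each fixed $r>0$,
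$$
\frac{\nu_C(S_{-\varepsilon r}\setminus S_0)}\varepsilon\to rw,\qquad
\frac{\nu_C(S_{-\varepsilon r}\setminus S')}\varepsilon\to\int(r-\langle\xi,z\rangle)_+\,\rho(z)\,dz.\tag{A.8}
$$
For the second limit, note that
$$
S_{-\varepsilon r}\setminus S'=\big\{(s,z)\in V:\ -\varepsilon r<s-\theta|z|_1\le-\varepsilon\langle\xi,z\rangle\big\}.
$$

Suppose $w>0$. Let $r^*$ be the unique $r$ for which the last integral in (A.8) equals $\eta$, and take $0<r_1<r^*<r_2$. For small $\varepsilon$, (A.6) and (A.8) show that the set of masses defining $Y_{\varepsilon,\theta}$ lies between the intervals
$$
\big(\nu_C(S_0),\nu_C(S_{-\varepsilon r_1})\big)\quad\text{and}\quad\big[\nu_C(S_0),\nu_C(S_{-\varepsilon r_2})\big].
$$
So $Y_{\varepsilon,\theta}\to r^*w$, and this number solves (A.5).

Suppose $w=0$. Since the support is bounded, (A.7) and the first limit in (A.8) give $\limsup Y_{\varepsilon,\theta}\le\eta$. Every $m\in(\nu_C(S_0),\nu_C(S_0)+\varepsilon\eta)$ satisfies the first condition in (A.6). So the limit is $\eta$, which again solves (A.5). ∎

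Taking $C=V$ shows that each section statistic is bounded by a constant, a.e. on $E$.

**Lemma 5.** *For all section statistics $\tau_1,\dots,\tau_k$,*
$$
\Delta\int_E\tau_1\cdots\tau_k\,ds=0 .
$$

*Proof.* First suppose that the intervals are ordered, so that $\max I_i\le\min I_{i+1}$. We prove by induction on $k$ that
$$
\Delta\int_{E_C}\tau_1\cdots\tau_k\,ds=0
$$
for every forward cell $C$ with slopes at most $(\min I_1)\mathbf 1$. For $k=0$ there is no restriction on the slopes, and this is Lemma 3.

Form $C'$ and $C''$ with the parameters of $\tau_1$. The induction hypothesis for $\tau_2,\dots,\tau_k$ applies to both cells. Subtract the two identities, integrate over $m$ and over $\theta\in I_1$, and divide by $\varepsilon$. The result is
$$
\Delta\int_{E_C}\Big(\int_{I_1}Y_{\varepsilon,\theta}(s)\,d\theta\Big)\tau_2\cdots\tau_k\,ds=0 .
$$
Lemma 4 and dominated convergence complete the induction.

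For general intervals, write
$$
\tau_1\cdots\tau_k=\int_{I_1\times\dots\times I_k}\prod_iX_{s,\theta_i}(\xi_i,\eta_i)\,d\theta_1\cdots d\theta_k .
$$
Up to a null set, the domain is a countable union of non-overlapping boxes, each with pairwise disjoint sides. After reordering the factors, the first case applies to each box. The integrand is nonnegative and its total integral is bounded, so we may sum over the boxes. ∎

### A.7. Step 4: Recovery of the measure in a wedge

Consider pairs $(\nu,s)$ with the finite measures
$$
\Lambda_{\mathbb P}=\mathbf 1\{s\in E\}\,ds\,\mathbb P(d\nu),\qquad \Lambda_{\mathbb Q}=\mathbf 1\{s\in E\}\,ds\,\mathbb Q(d\nu).
$$
By Lemma 5 and the monotone class theorem, they agree on the $\sigma$-algebra generated by the section statistics with rational parameters. We now find what these statistics determine.

For fixed $\theta$, a.e. point of $\mathbb R^d$ is a Lebesgue point of $f$ within the hyperplane of slope $\theta\mathbf 1$ through that point. By (C3), for a.e. wedge we may therefore restrict attention to a Borel set of pairs $(\nu,s)$, of full measure, with the following properties:

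- all the rational section statistics are finite;
- for a.e. $\theta$, the mass $w_{s,\theta}$ is finite and $(s,0)$ is such a Lebesgue point.

Fix such a pair. Differentiating in the endpoint of $I$ recovers $X_{s,\theta}(\xi,\eta)$ for a.e. $\theta$ and all rational $\xi,\eta$. By (A.5), this determines the law of $\langle\xi,\zeta\rangle$ under $\bar\rho_{s,\theta}$. The Laplace transform of this compactly supported measure is therefore known on an open set, so $\bar\rho_{s,\theta}$ itself is determined.

If $w=w_{s,\theta}>0$, then $\bar\rho_{s,\theta}$ has the density $\bar\rho_{s,\theta}(\zeta)=w^{-d}\rho_{s,\theta}(\zeta/w)$. Hence
$$
q_\theta:=\lim_{n\to\infty}n^{d-1}\,\bar\rho_{s,\theta}\big((0,1/n)^{d-1}\big)=f(s,0)\,w^{-d}.
$$
If $w=0$, then both $q_\theta$ and $f(s,0)$ vanish. So the statistics decide whether $f(s,0)>0$.

When $f(s,0)>0$, put $c=f(s,0)^{1/d}$. The rescaled density $\tilde f(y)=c^{-d}f\big((s,0)+y/c\big)$ satisfies
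$$
\tilde f(\theta|z|_1,z)=q_\theta^{-1}\,\bar\rho_{s,\theta}\big(q_\theta^{-1/d}z\big)\qquad\text{for a.e. }(\theta,z).
$$
The map $(\theta,z)\mapsto(\theta|z|_1,z)$ is a diffeomorphism onto $V$. Thus the statistics determine the pair $(V,\nu|_V)$ up to a homothety. By (B), for every bounded Borel function $G$ of this pair that is invariant under homotheties,
$$
\Delta\Big[\mathcal H^1\big(L\cap\{f_\nu>0\}\big)\,G(V,\nu|_V)\Big]=0.\tag{A.9}
$$

For a $j$-wedge, put
$$
\ell(V)=\mathcal H^{d-j}\big(L\cap\{f_{\nu|_V}>0\}\big),
$$
and call $V$ *charged* if $\ell(V)>0$. At a Lebesgue point of $f_\nu$ on $L$, the value of $f_{\nu|_V}$ is a positive multiple of that of $f_\nu$. So (C3) gives, for a.e. wedge,
$$
\ell(V)=\mathcal H^{d-j}\big(L\cap\{f_\nu>0\}\big)\quad\text{a.s.}\tag{A.10}
$$

Consider the following statement.

**(S$_j$)** *For a.e. $j$-wedge, and for all bounded Borel $g$,*
$$
\Delta\Big[\mathbf 1\{V\text{ is charged}\}\;\sigma(\nu|_V)\;g\big(\overline{\nu|_V}\big)\Big]=0 .
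$$

For $j=d-1$, the ratio $\sigma(\nu|_V)/\ell(V)$ is an invariant function of the pair. Take $G=g\cdot\min(\sigma/\ell,n)$ in (A.9) and let $n\to\infty$. This proves (S$_{d-1}$).

A charged wedge is determined by $\nu|_V$, because each offset is the minimum of $\langle a_i,\cdot\rangle$ on the support. So in (S$_j$) we may replace $g$ by any bounded Borel invariant function of $(V,\nu|_V)$. Also, (S$_j$) is an equality of two finite measures, so it suffices to verify it for bounded continuous $g$.

### A.8. Step 5: Removal of the cuts

**Lemma 6.** *For $2\le j\le d-1$, statement* (S$_j$) *implies* (S$_{j-1}$).

*Proof.* Let $V'$ be a $(j-1)$-wedge with ridge $L'$. Let $V(m)$ be obtained from it by the cut $(a,m)$, and put
$$
J=\{m:V(m)\text{ is charged}\}.
$$
By Fubini's theorem, for a.e. $V'$ and a.e. $a$ the following hold.

- The identities (S$_j$) and (A.10) hold for $V(m)$ for a.e. $m$, and (A.10) holds for $V'$.
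- Almost surely, a.e. point of $L'$ is a Lebesgue point of $f_\nu$ within the hyperplane through it with normal $a$. This uses (C3).

We claim that a.s. $|J|>0$ exactly when $V'$ is charged. Let $\mathcal D$ be the set of $t$ for which
$$
\mathcal H^{d-j}\big(L'\cap\{\langle a,y\rangle=t\}\cap\{f_\nu>0\}\big)>0 .
$$
Then $|\mathcal D|>0$ exactly when $V'$ is charged. Moreover, $|J|=\int_{\mathcal D}p(t)\,dt$, where
$$
p(t)=|a|^{-1}\int_{V'\cap\{\langle a,y\rangle=t\}}f_\nu\,d\mathcal H^{d-1}.
$$
For a.e. $t\in\mathcal D$, the domain of this integral is a relatively open cone, with vertex at a Lebesgue point where $f_\nu>0$. So $p>0$ a.e. on $\mathcal D$, which proves the claim.

For $m'<m$, the wedge $V(m')$ is obtained by cutting $\nu|_{V(m)}$. Hence $\kappa(m)=|J\cap(0,m)|$ is an invariant function of $(V(m),\nu|_{V(m)})$. Let $\Phi$ be as in (A.2). Apply (S$_j$) and integrate over $m$:
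$$
\Delta\int_Jn\,\mathbf 1\{\kappa(m)<1/n\}\;\Phi(\nu|_{V(m)})\,dm=0 .
$$
The weight in this integral has total mass $\min(1,n|J|)$. Letting $n\to\infty$ and using the claim, we obtain
$$
\Big|\Delta\big[\mathbf 1\{V'\text{ is charged}\}\,\Phi(\nu|_{V'})\big]\Big|
\le(\mathbb E_{\mathbb P}+\mathbb E_{\mathbb Q})\sup_{m\in J}\big|\Phi(\nu|_{V(m)})-\Phi(\nu|_{V'})\big|,\tag{A.11}
$$
where the supremum over an empty set is $0$.

Now let $a$ tend to $a^*=a_1+\dots+a_{j-1}$ through admissible values. If $m\in J$, the last hyperplane passes through a point $y_0\in B\cap L'$. Every removed point $y\in B\cap V'$ then satisfies
$$
0<\sum_{i<j}\big(\langle a_i,y\rangle-t_i\big)=\langle a^*,y-y_0\rangle\le2R\,|a-a^*| .
$$
So the removed mass tends to zero, uniformly in $m\in J$. The supremum in (A.11) therefore tends to zero, and it is at most $2R\|g\|_\infty$. The left side of (A.11) does not depend on $a$, so it vanishes. ∎

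We have now proved (S$_1$). For a fixed normal and a.e. mass, the offset is a point where the projected density is positive. By (A.10), a.e. $1$-wedge is therefore a.s. charged. Thus $\Delta\Phi(\nu|_V)=0$ for a.e. single cut. Letting its mass tend to $1$ gives (A.2). This completes the proof of Theorem 3.1. ∎

## Appendix B. Proofs of the consequences

### B.1. Proof of Corollary 3.2

The shape map is Borel and injective on $\mathcal K$, so it is a Borel isomorphism onto its image [9]. Hence $\Gamma_{\mathbb P}=\Gamma_{\mathbb Q}$ gives $\sigma\,d\mathbb P=\sigma\,d\mathbb Q$. Since $\sigma>0$, part (a) follows.

For (b), a signed measure on $\mathcal K$ that annihilates the stated functions has total mass zero. It is therefore a multiple of $\mathbb P-\mathbb Q$ for two laws, and if it is nonzero then $F_{\mathbb P}=F_{\mathbb Q}$. By (a) it vanishes. The Hahn–Banach theorem gives the density. ∎

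### B.2. Validity of the confidence sets

We use McDiarmid's inequality [14]. If a function $U$ of independent variables changes by at most $c_i$ when the $i$th variable is changed, then
$$
U\le\mathbb EU+\Big(\frac x2\sum_ic_i^2\Big)^{1/2}
$$
with probability at least $1-e^{-x}$.

*Proof of Theorem 3.3.* Put $\Psi(\nu)=\big(\sqrt{\pi_j}\,W_2^2(\mu_j,\nu)\big)_j\in\ell^2$, so that
$$
D(\mathbb P,\mathbb Q)=\|\mathbb E_{\mathbb P}\Psi-\mathbb E_{\mathbb Q}\Psi\| .
$$
For normalized measures, $0\le W_2^2\le2$. Hence $\|\Psi(\nu)-\Psi(\nu')\|\le2$ and $\mathbb E\|\Psi-\mathbb E\Psi\|^2\le1$.

If $D(\mathbb P,\mathbb Q)=0$, then (A.1) holds for all normalized $\mu$ by continuity. By (2.2), with the two measures exchanged, it holds for all $\mu$. Corollary 3.2 gives $\mathbb P=\mathbb Q$, so $D$ is a metric.

The coverage statement is McDiarmid's inequality with $c_i=2/\sqrt n$ and $\mathbb E\sqrt n\,D(\mathbb P_n,\mathbb P)\le1$.

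If $\mathcal K$ is compact, $D$ is continuous on the compact set of pairs of laws on $\mathcal K$, and it vanishes only on the diagonal. So it is uniformly equivalent to the Prokhorov metric. Finally, the $D$-diameter of $\mathcal C_n(\alpha)$ is $O(n^{-1/2})$. ∎

### B.3. Validity of the change point procedure

*Proof of Theorem 4.1.* For an iid sample, the law of $T$ given the unordered data is the law of $T^\flat$. This proves (a).

For (b), Theorem 3.3 gives $D>0$. Next we bound the critical value. In a fixed window, match each position of the left half with one position of the right half. Condition on the unordered pairs of sample indices that the permutation places there. The window statistic becomes $h^{-1/2}\|\sum_{i\le h}\epsilon_i\delta_i\|$, with independent random signs $\epsilon_i$ and $\|\delta_i\|\le2$. Its mean is at most $2$. McDiarmid's inequality with $c_i=4/\sqrt h$ and a union bound over the windows give
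$$
\mathfrak z^\flat(\alpha)\le2+\sqrt{8\mathtt x}.
$$

The expected difference of the two window means of $\Psi$ is $(1-|t-t^*|/h)_+(\mathbb E_{\mathbb P}\Psi-\mathbb E_{\mathbb Q}\Psi)$. Apply McDiarmid's inequality to the $2h$ observations of each window, with $c_i=2/\sqrt h$. With probability at least $1-\alpha$, for all $t$,
$$
\Big|T_h(t)-\sqrt h\,D\,\big(1-|t-t^*|/h\big)_+\Big|\le\sqrt2+2\sqrt{\mathtt x}.
$$
On this event $T_h(t^*)>\mathfrak z^\flat(\alpha)$, so the test rejects. The inequality $T_h(\hat t)\ge T_h(t^*)$ also gives
$$
\sqrt h\,D\,\min\big(1,|\hat t-t^*|/h\big)\le3+4\sqrt{\mathtt x}<\sqrt h\,D,
$$
which is the stated bound on $|\hat t-t^*|$. ∎
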